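# Correlation Clustering in General Weighted Graphs: An $\varepsilon\ln n$ Factor in Polynomial Time, with Small Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of minimizing disagreements in a weighted graph whose edges are labeled $\langle+\rangle$ or $\langle-\rangle$. Demaine, Emanuel, Fiat, and Immorlica, and independently Charikar, Guruswami, and Wirth, gave an $O(\log n)$-approximation. We show that for every $\varepsilon>0$ there are $\gamma>0$ and a randomized polynomial-time algorithm that finds a clustering of cost at most
$$\varepsilon\ln n\cdot \mathrm{OPT}+e^{-(\ln n)^\gamma}\,w(E^+),$$
where $w(E^+)$ is the total weight of the $\langle+\rangle$ edges. The graph and the weights of the $\langle-\rangle$ edges are unrestricted. This gives a polynomial-time $o(\log n)$-approximation whenever $\mathrm{OPT}\ge w(E^+)\exp(-(\ln n)^{o(1)})$. The same results hold for minimum multicut. We do not improve the worst-case ratio for instances with a much smaller optimum.

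## 1 Introduction

Many clustering tasks come with pairwise judgments that two objects belong together or apart. These judgments may be missing for some pairs, may vary in reliability, and may contradict one another. *Correlation clustering*, introduced by Bansal, Blum, and Chawla [5], asks for a partition that contradicts the least total weight of judgments. The number of clusters is free.

Demaine, Emanuel, Fiat, and Immorlica [12] and Charikar, Guruswami, and Wirth [9] approximated the problem within $O(\log n)$ by rounding a linear program. That program has integrality gap $\Omega(\log n)$, and the problem is equivalent to minimum multicut [12].

The following case shows the limits of this guarantee. Suppose that some clustering costs at most $(A/\ln n)\,w(E^+)$, where $A$ is a large constant. The logarithmic bound then promises nothing better than the clustering into singletons, which costs $w(E^+)$. Our algorithm finds a clustering of cost $o(w(E^+))$ in polynomial time, for every constant $A$.

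### 1.1 Our Contributions

**Theorem 1.1** *For every $\varepsilon>0$ there are $\gamma>0$ and a randomized algorithm that, given a weighted signed graph on $n$ vertices, returns with probability at least $1-1/n$ a clustering of cost at most*
$$\varepsilon\ln n\cdot\mathrm{OPT}+\exp(-(\ln n)^\gamma)\,w(E^+).$$
*Its running time is polynomial, with an exponent independent of $\varepsilon$.*

**Corollary 1.2** *There is a randomized polynomial-time algorithm with ratio $O(\log n)$ on all instances, and with ratio $o(\log n)$ on every family of instances satisfying $\mathrm{OPT}\ge w(E^+)\exp(-(\ln n)^{o(1)})$.*

| Weighted general graphs | Previous guarantee | This paper |
|---|---|---|
| All instances | $O(\log n)\,\mathrm{OPT}$ | also $\varepsilon\ln n\,\mathrm{OPT}+e^{-(\ln n)^\gamma}w(E^+)$ |
| $\mathrm{OPT}\ge w(E^+)e^{-(\ln n)^{o(1)}}$ | $O(\log n)\,\mathrm{OPT}$ | $o(\log n)\,\mathrm{OPT}$ |
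| $\mathrm{OPT}=O(w(E^+)/\log n)$ | $O(w(E^+))$ | $o(w(E^+))$ |

Table 1: Polynomial-time guarantees. All rows also apply to multicut.

The additive term is eventually smaller than $w(E^+)/\log^c n$ for every constant $c$. We have not been able to remove it.

The algorithm finds one cluster at a time. It maintains a fractional cluster and a length for each positive edge, and these define a random walk. If the walk violates a logarithmic Sobolev inequality, we can shrink the fractional cluster cheaply. Otherwise, unless the fractional cluster already lies almost inside an optimal cluster, we compute a short list of ways to lengthen edges. One of them concentrates on edges that the optimum cuts. The lists are short enough, and are needed rarely enough, that all the right choices can be guessed.

### 1.2 Related Work

The $O(\log n)$ bound uses the region-growing method that Garg, Vazirani, and Yannakakis [18] applied to multicut. Recent work on complete graphs still quotes it as the bound for general weights [17]. The natural semidefinite relaxation of multicut also has gap $\Omega(\log n)$ [1], and constant-factor approximation is Unique-Games-hard [10].

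Table 2 lists better bounds known under other restrictions. Arora, Barak, and Steurer [3] gave subexponential-time algorithms for multicut. We know of no earlier polynomial-time $o(\log n)$-approximation for general graphs, even when $\mathrm{OPT}=\Theta(w(E^+)/\log n)$.

| Restriction | Guarantee |
|---|---|
| Treewidth $r$ | $O(\log r)$ [15] |
| No $K_r$ minor | $O(\log r)$ [11] |
| Unit weights | $O(\log \mathrm{OPT})$ [2] |
| Demand graph of small degree | depends on that degree [21] |

Table 2: Earlier polynomial-time results for restricted multicut instances.

We use several existing ideas.

- The motivating example is the hypercube, where a balanced cut with small boundary concentrates on few directions [14, 20].
- The link between logarithmic Sobolev inequalities and hypercontractivity is due to Gross [19]. We use its finite form [13].
- Decomposing a graph until its random walk is well behaved follows [3].
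- The use of entropy to bound gradients of heat kernels appears in [7].
- Maximizers of matrix norms were related to tree recursions by Galanis, Štefankovič, and Vigoda [16]. Fixing the leaves of a tree to find a dense set is an idea from [8].
- Conditioning to remove low-rank correlation is as in [6], and our initialization uses multiplicative weights [4].

### 1.3 Paper Structure

Section 2 sets up notation. Section 3 gives the algorithm and its analysis, assuming two lemmas that are proved in Sections 4 and 5. Section 6 treats multicut, and Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Problem Definition

The input is a graph with positive edges $E^+$, negative edges $E^-$, and weights $c_e>0$. Parallel edges of the same sign are merged, and $w(T)=\sum_{e\in T}c_e$. The *mistakes* of a partition are the positive edges between clusters and the negative edges inside clusters. Its cost is their total weight, and OPT is the minimum cost.

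For a vertex set $U$, let $\operatorname{cost}(U)$ be the weight of the positive edges leaving $U$ plus that of the negative edges inside $U$.

We use the following result of [12, Section 3]. Any feasible solution of the linear relaxation given there can be rounded in polynomial time to a clustering whose cost is $O(\log n)$ times the fractional cost.

Running times count operations on real numbers, including elementary functions and spectral decompositions of symmetric matrices.

### 2.2 Notation

Norms and inner products on a finite probability space $(\Omega,\pi)$ are taken with respect to $\pi$. A *density* is a nonnegative function of mean 1. We write $\operatorname{Ent}(m)=\mathbb E[m\ln m]-\mathbb E m\ln\mathbb E m$.

A kernel $A$ acts by $A\varphi(a)=\sum_b\pi(b)A(a,b)\varphi(b)$. It is *Markov* if its rows are densities, and then $b\sim A(a)$ denotes a sample from row $a$. Define
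$$\|A\|_{[q]}=\max_{\varphi\neq0}\|A\varphi\|_{1+q}/\|\varphi\|_{1+1/q},$$
which is nondecreasing in $q$. By Hölder's inequality, every density $m$ satisfies
$$\|m\|_{1+1/q}\le\|m\|_2^{2/(q+1)}\le\|m\|_\infty^{1/(q+1)}.\tag{1}$$

For an edge $e=uv$, write $\nabla_e\varphi=\varphi(u)-\varphi(v)$. A probability measure on the vertices and conductances $a_e\ge 0$ define a *chain* by
$$\mathcal E(\varphi,\psi)=\sum_e a_e\nabla_e\varphi\nabla_e\psi=\langle\varphi,\mathcal L\psi\rangle,\qquad P_t=e^{-t\mathcal L}.$$
Each $P_t$ is a symmetric positive semidefinite Markov kernel. We write $\mathcal E(\varphi)=\mathcal E(\varphi,\varphi)$.

We need two standard facts [13]. First, for a density $m$,
$$-\tfrac{\mathrm d}{\mathrm dt}\operatorname{Ent}(P_tm)=\mathcal E(P_tm,\ln P_tm)\ge4\,\mathcal E(\sqrt{P_tm}).\tag{2}$$
Second, suppose $P_tm>0$. Let $q=q(t)=1+(q(0)-1)e^{4\varepsilon t}$ with $q(0)>1$, and let $h_t$ be $(P_tm)^{q/2}$ scaled so that $\|h_t\|_2=1$. Then
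$$\tfrac{\mathrm d}{\mathrm dt}\ln\|P_tm\|_{q}\le\frac{4(q-1)}{q^2}\bigl(\varepsilon\operatorname{Ent}(h_t^2)-\mathcal E(h_t)\bigr).\tag{3}$$

**Parameters.** Fix $\varepsilon\in(0,1/2)$ and define the constants
$$\delta=10^{-5},\quad t_0=\frac{\delta^2\varepsilon}{32},\quad K=\frac{10^5}{t_0},\quad L=\Bigl\lceil\frac{130K}{\varepsilon}\Bigr\rceil+1,\quad J=2L+1,\quad \gamma=\frac1{10^4L2^J}.$$
Put
$$d=\ln n,\quad W=e^{d^\gamma},\quad k=\lceil10d^\gamma\rceil,\quad Q=k^8,\quad Q'=k^{65},\quad s=\frac{\ln Q'}{2\varepsilon}.$$
We assume that $n$ is large in terms of $\varepsilon$, since smaller instances can be solved exhaustively. In particular, $k^{L2^J}\le d^{1/1000}$. Note that $W=n^{o(1)}$ and that $W$ exceeds every fixed power of $d$.

## 3 The $\varepsilon\ln n$ Approximation

### 3.1 Reduction to a Single Cluster

A *normalized instance* is a signed graph on at most $n$ vertices with a probability measure $\mu\ge n^{-2}$ on its vertices, such that:

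- the positive edges at each vertex $v$ have total weight at most $W\mu(v)$;
- some clustering $\mathbb S^*$, unknown to the algorithm, has cost at most 1.

Let $E^*$ be the set of positive mistakes of $\mathbb S^*$.

**Proposition 3.1** *Given a normalized instance, we can find in time $n^{O(1)}$, with probability at least $1/(3n)$, a nonempty set $U$ with $\operatorname{cost}(U)\le1000\,\varepsilon d\,\mu(U)$.*

We prove this proposition first and derive Theorem 1.1 at the end of the section. If $E^+$ is empty, a singleton suffices, so assume it is not.

### 3.2 Fractional Clusters

A *state* consists of a function $g\ge0$ with $\sum_v\mu(v)g(v)^2=1$, and lengths $x_e\in[1/W,1]$ for $e\in E^+$. Put $\nu=g^2\mu$. For $e=uv\in E^+$, put $b_e=c_eg(u)g(v)$ if $x_e<1$, and $b_e=0$ if $x_e=1$.

The *chain of the state* lives on the support of $\nu$. It has measure $\nu$ and conductances $b_e/x_e$. We measure the boundary of the state by
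$$\Psi=\sum_{e=uv\in E^+}c_e\Bigl(\frac{(\nabla_eg)^2}{x_e}+2x_eg(u)g(v)\Bigr).$$

The algorithm has three moves.

- **Prune.** If $0<\nu(v)<n^{-10}$, set $g(v)=0$ and rescale $g$. A state with no such vertex is *pruned*.
- **Split.** A *splitter* is a function $h\ge0$ with $\|h\|_2=1$, $\operatorname{Ent}(h^2)\ge n^{-11}$, and $\mathcal E(h)\le2\varepsilon\operatorname{Ent}(h^2)$, all with respect to the chain of the state. Put $\tau=1/(2\max h^2)$, $h_1=\sqrt\tau h$, and $h_2=\sqrt{1-\tau h^2}$. Choose $j\in\{1,2\}$ with probability $\|h_j\|_2^2$, and replace $g$ by $gh_j/\|h_j\|_2$.
- **Lengthen.** Given $y\in[0,1]^{E^+}$, replace each $x_e$ by $\min\{1,(1+y_e)x_e\}$.

Let $F(v)$ be the standard basis vector indexed by the cluster of $v$ in $\mathbb S^*$. We first find lengths under which $F$ is close to a function of bounded energy.

**Lemma 3.2** *We can compute $\lceil W^2\rceil$ states with $g\equiv1$ and $\Psi\le2\varepsilon d+1$ such that the following holds for one of them. There is a function $\tilde F$, with values in the unit ball, satisfying $\mathbb E_\mu\|F-\tilde F\|^2\le\delta$ and $\mathcal E(\tilde F)\le1/t_0$.*

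**Proof:** We maintain positive numbers $\ell_e$ with $\sum_{E^+}c_e\ell_e=\varepsilon d$. Initially they are equal, and hence at least $1/W$.

In each round, put $\bar\ell_e=\ell_e+1/W$ and output the state with $x_e=\min\{1,\bar\ell_e\}$. Since $w(E^+)\le W/2$, it has $\Psi\le 2\varepsilon d+1$. Consider the chain with measure $\mu$ and conductances $c_e/\bar\ell_e$, and define
$$y_{uv}=\frac1{\bar\ell_{uv}}\int_0^{t_0}\|P_t(u,\cdot)-P_t(v,\cdot)\|_1\,\mathrm dt\le W.$$
Multiply each $\ell_e$ by $e^{y_e/W}$ and renormalize.

By Pinsker's inequality,
$$\sum_{e=uv}\frac{c_e}{\bar\ell_e}\|P_t(u,\cdot)-P_t(v,\cdot)\|_1^2\le\mathbb E_z\,\mathcal E\bigl(P_t(\cdot,z),\ln P_t(\cdot,z)\bigr).$$
By (2), the integral of the right side is at most the Shannon entropy of $\mu$, which is at most $d$. Cauchy–Schwarz now gives
$$\sum_e c_e\ell_ey_e\le\sqrt{t_0\cdot2\varepsilon d\cdot d}=\delta\varepsilon d/4.$$
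So each renormalization divides by at most $e^{\delta/(2W)}$.

The quantity $\sum_{E^*}c_e\ln\ell_e$ starts at no less than $-\ln W$ and never exceeds $\varepsilon d$. Hence in one of the $\lceil W^2\rceil$ rounds,
$$\sum_{E^*}c_ey_e\le\delta/2+(\varepsilon d+\ln W)/W\le\delta.$$
In that round take $\tilde F=P_{t_0}F$. Then
$$\mathbb E_\mu\|F-\tilde F\|^2\le\langle F,(I-P_{t_0})F\rangle=\int_0^{t_0}\mathcal E(F,P_tF)\,\mathrm dt\le\sum_{E^*}c_ey_e\le\delta .$$
Also $\mathcal E(\tilde F)\le\max_{\lambda\ge0}\lambda e^{-2\lambda t_0}\le1/t_0$. The conductances of the output state are no larger than those of this chain. $\square$

Fix this $\tilde F$ for the analysis, and define
$$Y_1=\sum_{uv\text{ a mistake of }\mathbb S^*}c_{uv}\bigl(g(u)^2+g(v)^2\bigr),\qquad Y_2=\mathbb E_\nu\|F-\tilde F\|^2,\qquad Y_3=\mathcal E(\tilde F).$$
A state is:

- *typical* if $Y_1\le20$, $Y_2\le10\delta$, and $Y_3\le10/t_0$;
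- *pure* if some cluster of $\mathbb S^*$ has $\nu$-measure at least $0.99$;
- *mixing* if it is pruned, its chain has spectral gap at least $\varepsilon$, and $\|P_s\|_{[Q]}\le16$.

### 3.3 Rounding a Pure State

**Lemma 3.3** *From a typical pure state with $\Psi\le110\,\varepsilon d$, we can compute in polynomial time a set as in Proposition 3.1.*

**Proof:** Let $S$ be the cluster of measure at least $0.99$, and put $U_t=\{v:g(v)^2>t\}$. Then $\int\mu(U_t)\,\mathrm dt=1$ and $\int\mu(U_t\setminus S)\,\mathrm dt\le0.01$.

Every edge counted in $\operatorname{cost}(U_t\cap S)$ is a positive edge leaving $U_t$ or a mistake of $\mathbb S^*$ inside $U_t$. For $e=uv$ we have
$$|\nabla_e(g^2)|=(\nabla_eg)^2+2|\nabla_eg|\min\{g(u),g(v)\}\le2(\nabla_eg)^2/x_e+x_eg(u)g(v).$$
Therefore $\int\operatorname{cost}(U_t\cap S)\,\mathrm dt\le2\Psi+Y_1\le225\,\varepsilon d$. It follows that some nonempty $U_t$ satisfies
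$$50\,\mu(U_t\setminus S)+\frac{\operatorname{cost}(U_t\cap S)}{450\,\varepsilon d}\le\mu(U_t).$$

For each nonempty level set $U_t$, minimize
$$\sum_{uv\in E^+}c_{uv}|z_u-z_v|+\sum_{uv\in E^-}c_{uv}\max\{0,z_u+z_v-1\}$$
over $z\in[0,1]^V$ supported on $U_t$ with $\sum_v\mu(v)z_v\ge0.98\,\mu(U_t)$. For the level set found above, the indicator of $U_t\cap S$ is feasible and has value at most $450\,\varepsilon d\,\mu(U_t)$.

Threshold the optimal $z$ at a uniform point of $(1/2,1)$. The resulting set has expected cost at most $900\,\varepsilon d\,\mu(U_t)$ and expected measure at least $0.96\,\mu(U_t)$. So some nonempty level set of $z$ is as required, and we try them all. $\square$

### 3.4 The Algorithm

For $y\in[0,1]^{E^+}$, put $\operatorname{gain}(y)=\sum_{e\in E^*}b_ey_e$. Call $y$ *cheap* if
$$\sum_{e\in E^+}b_ex_ey_e\le(d/k^2)\operatorname{gain}(y).$$
The next two lemmas are proved in Sections 4 and 5.

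**Lemma 3.4** *There is a polynomial-time procedure that, on a pruned state, returns either a splitter or nothing. If the state is not mixing, it returns a splitter with probability at least $1-e^{-n}$.*

**Lemma 3.5** *On a mixing state we can compute, in polynomial time, a vector $y^0$ and a nonempty list $\mathcal Y$ of at most $e^{3k^2}$ vectors, all in $[0,1]^{E^+}$. If the state is typical and not pure, then with probability at least $1-e^{-n}$ one of the following holds:*

- *$y^0$ is cheap and has gain at least $W^{-3}$;*
- *some $y\in\mathcal Y$ is cheap and has gain at least $d^{-1/7}$.*

**Algorithm Cluster**

1. Choose one of the states of Lemma 3.2 uniformly at random.
2. Prune as long as possible.
3. Run the procedure of Lemma 3.3. If it finds a set as in Proposition 3.1, return that set.
4. Run the procedure of Lemma 3.4. If it returns a splitter, split.
5. Otherwise run the procedure of Lemma 3.5. With probability $1-W^{-4}$, lengthen by $y^0$. With the remaining probability, lengthen by a uniformly random member of $\mathcal Y$.
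6. Go to Step 2, giving up after $n^{25}$ iterations.

Besides $\Psi$ and the $Y_i$, we track
$$\mathcal H=\operatorname{Ent}_\mu(g^2)\in[0,2d],\qquad \Phi=\sum_{e\in E^*}b_e\bigl(1+\ln(1/x_e)\bigr).$$
Initially $\Phi\le1+d^\gamma$.

**Splits.** The expected increase of $\mathcal H$ is $\sum_j\operatorname{Ent}_\nu(h_j^2)\ge\tau\operatorname{Ent}_\nu(h^2)$, which is at least $n^{-21}/2$.

Each $g(v)^2$ is preserved in expectation. Each product $g(u)g(v)$ is multiplied in expectation by $1-\frac12\sum_j(\nabla_{uv}h_j)^2$. So $\Phi$ and the $Y_i$ do not increase in expectation. The expected increase of $\Psi$ is
$$\sum_eb_e\Bigl(\frac1{x_e}-x_e\Bigr)\sum_j(\nabla_eh_j)^2\le2\tau\,\mathcal E(h)\le4\varepsilon\tau\operatorname{Ent}_\nu(h^2).$$
Here we used $|\nabla_eh_2|\le|\nabla_eh_1|$, which holds because $h_1^2\le1/2$. Thus the expected increase of $\Psi$ is at most $4\varepsilon$ times that of $\mathcal H$.

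**Lengthenings.** These leave $\mathcal H$ unchanged and do not increase any $Y_i$. They decrease $\Phi$ by at least $\operatorname{gain}(y)/2$. If $y$ is cheap, $\Psi$ increases by at most $2(d/k^2)\operatorname{gain}(y)$.

**Prunings.** We have $g\le n$ everywhere and $g(v)\le n^{-4}$ at the pruned vertex. Setting $g(v)=0$ increases $\Psi$ by at most $2W^2n^{-3}$ and does not increase $\Phi$ or any $Y_i$. Rescaling multiplies these quantities, each of which is $O(n^2)$, by at most $1+2n^{-10}$. So each rises by at most $n^{-2}$. The entropy $\mathcal H$ falls by at most $2dn^{-10}$. There are at most $n$ prunings.

**Proof of Proposition 3.1:** Consider a *guided run*, which starts from the good state of Lemma 3.2 and always lengthens by a vector promised by Lemma 3.5. We omit Step 3 from this run. We stop it when any of the following occurs:

- the state after Step 2 is pure or not typical;
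- the total gain exceeds $10k$;
- the number of splits exceeds $n^{24}$;
- a subroutine fails.

The guided run has fewer than $n^{25}$ iterations.

By the estimates above, the expected total gain is at most $2(1+d^\gamma)+o(1)\le k$, and the expected number of splits is at most $n^{22}$. The expected final value of $\Psi$ is at most
$$(2\varepsilon d+1)+8\varepsilon d+2d/k+o(1)\le11\,\varepsilon d.$$
Each $Y_i+n^{-2}|\operatorname{supp}g|$ is a nonnegative supermartingale. By the maximal inequality, each $Y_i$ ever exceeds its threshold with probability at most $1/10+o(1)$.

By Markov's inequality, the total gain exceeds $10k$ with probability at most $1/10$. The final $\Psi$ exceeds $110\,\varepsilon d$ with probability at most $1/10$. The other failures have probability $o(1)$. So with probability at least $1/3$, the guided run has total gain at most $10k$ and ends in a state to which Lemma 3.3 applies.

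Such a run uses $y^0$ at most $10kW^3$ times and uses a list at most $10kd^{1/7}$ times. Algorithm Cluster makes the same choices in Steps 1 and 5 with probability at least
$$\frac1{2W^2}\,(1-W^{-4})^{10kW^3}\,\bigl(W^{-4}e^{-3k^2}\bigr)^{10kd^{1/7}}=e^{-O(k^3d^{1/7})}\ge\frac1n.$$
All other random choices have the same law in both runs. If the algorithm stops earlier at Step 3, it has already succeeded. $\square$

**Overall approximation.** We now prove Theorem 1.1. The output of Proposition 3.1 can be checked, so repetition makes its failure probability exponentially small.

Solve the linear program of [12], and let $\mathrm{LP}\le\mathrm{OPT}$ be its value. Define $\mu_0$ as the sum of three probability measures on the vertices:

- the uniform measure;
- the measure proportional to positive weighted degree;
- the measure proportional to the fractional cost of the incident edges, omitted if $\mathrm{LP}=0$.

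Since $\mathrm{OPT}\le w(E^+)$, by trying $O(\log W)$ values we may assume that we know $\Lambda$ with
$$\max\{\mathrm{OPT},\,6w(E^+)/W\}\le\Lambda\le2\,\mathrm{OPT}+6w(E^+)/W.$$

Let $V'$ be the set of unclustered vertices. The graph induced on $V'$, with weights $c_e/\Lambda$ and measure $\mu_0/\mu_0(V')$, is a normalized instance. While $\mu_0(V')\ge\varepsilon$, apply Proposition 3.1 and remove the resulting cluster $U$. This costs at most $1000\,\varepsilon d\Lambda\,\mu_0(U)/\mu_0(V')$. The ratios $\mu_0(U)/\mu_0(V')$ sum to at most $1+\ln(3/\varepsilon)$.

When the loop ends, the edges inside $V'$ have fractional cost at most $\varepsilon\,\mathrm{LP}$. We cluster $V'$ by the rounding of [12]. The total cost is $O(\varepsilon\ln(3/\varepsilon))\,d\Lambda$, with an absolute constant in the $O$. Decreasing $\varepsilon$ and halving $\gamma$ gives Theorem 1.1. $\square$

For Corollary 1.2, run the algorithm for $\varepsilon=1/3,1/4,\dots,1/\lceil\ln n\rceil$ under a common polynomial time limit. Run the algorithm of [12] as well, and return the best clustering found. On the stated families, the ratio is eventually at most $\varepsilon\ln n+1$ for every fixed $\varepsilon$.

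## 4 Sampling on Trees

This section proves Lemma 3.4 and a list-decoding lemma needed in Section 5. Both use the same random experiment.

### 4.1 The Tree Experiment

Let $(\Omega,\pi)$ have at most $n^3$ points, with $\pi\ge n^{-12}$. Let $P$ be a symmetric Markov kernel on $\Omega$. Let $\Pi$ be a symmetric positive semidefinite kernel with $0\le\Pi\le P$ entrywise.

Join the roots of two complete $i$-ary trees of height $\ell$ by an edge. Label the nodes by the stationary $P$-chain indexed by this tree, and let $X_v$ be the label of $v$. Define a density $m_v$, the *message* at $v$, by
$$m_v=\frac{\mathbf 1_{X_v}}{\pi(X_v)}\ \text{ at a leaf},\qquad m_v=\frac1{Z_v}\prod_{u\text{ child of }v}(\Pi m_u)\ \text{ otherwise}.$$
Here $Z_v$ is the normalizing constant, and the experiment fails if it is zero. Let $m,m'$ be the messages at the two roots.

**Lemma 4.1** *Let $i\ge k$, $q\ge i^8$, and $1\le H\le d/i^6$. Suppose that $\lambda=\|\Pi\|_{[i]}\ge e^{-H}$ and $\|\Pi\|_{[i+1]}\le e^H$. Let $\ell$ be the least integer with $i^{2\ell}H\ge d$. With probability at least $n^{-21}$, both of the following hold.*

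*(a) $\langle m,\Pi m'\rangle\ge\lambda/2$.*

*(b) If $\|Pm_v\|_{1+q}\le16\|m_v\|_{1+1/q}$ for all $v$, then $\|m\|_2,\|m'\|_2\le e^{11iH}$.*

**Proof:** The number $T$ of nodes is at most $4i^\ell\le4i\sqrt{d/H}\le d$.

Since $\Pi$ is positive semidefinite and nonnegative, $\lambda$ is the maximum of $\langle\varphi,\Pi\varphi\rangle$ over $\varphi\ge0$ with $\|\varphi\|_{1+1/i}=1$. Write a maximizer as $\varphi=\psi^i$. The first-order conditions give $\Pi\varphi=\lambda\psi$. This also holds where $\varphi=0$, since there they force $\Pi\varphi\le0$. In particular,
$$\|\psi\|_{i+2}\le e^H/\lambda\le e^{2H}.$$

Define a second law on labelings by
$$\mathbb P^*(X)=\prod_v\pi(X_v)\prod_{\text{edges }uv}\frac{\Pi(X_u,X_v)}\lambda\prod_{\text{leaves }v}\varphi(X_v).$$
Let $p_v$ be the same product restricted to the subtree rooted at $v$. The identity $\Pi\varphi=\lambda\psi$ gives the following by induction.

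- The $p_v$-mass of $\{X_v=a\}$ is $\pi(a)\varphi(a)$, so $p_v$ has total mass at most 1.
- $\mathbb P^*$ is a probability measure, and its marginal on the subtree at $v$ is $\psi(X_v)p_v$.
- Under $\mathbb P^*$, each $X_v$ has density $\psi^{i+1}$.
- Under $p_v$, the conditional density of $X_v$ given the leaf labels is $m_v$.

Let $\bar p_v$ be the marginal of $p_v$ on the leaves. Then $\bar p_v=\lambda^{-i}Z_v\prod_u\bar p_u$, where $u$ ranges over the children of $v$. Hence $p_v(Z_v<z)\le\lambda^{-i}z$ for every $z>0$.

Similarly, the leaf marginal of $\mathbb P^*$ is $\lambda^{-1}\langle m,\Pi m'\rangle$ times the product of the two root measures $\bar p$. So (a) fails with $\mathbb P^*$-probability at most $1/2$.

Since $\mathbb E^*\psi(X_v)=\|\psi\|_{i+2}^{i+2}\le e^{3iH}$, we have
$$\mathbb P^*\bigl(\psi(X_v)>e^{4iH}\bigr)\le e^{-iH},\qquad \mathbb P^*\bigl(\psi(X_v)\le e^{4iH},\ Z_v<e^{-6iH}\bigr)\le e^{-iH}.$$
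Consider the event that (a) holds, all $\psi(X_v)\le e^{4iH}$, and all $Z_v\ge e^{-6iH}$. As $2de^{-k}\le1/4$, it has $\mathbb P^*$-probability at least $1/4$.

On this event, since $\Pi\le P$, the ratio of $\mathbb P^*$ to the law of the experiment is at most
$$e^{(H+4i^2H)T}\le e^{20i^3\sqrt{dH}}\le n^{20}.$$
So the event has probability at least $n^{-21}$ in the experiment.

It remains to check (b) on this event. Let $a_j$ be the maximum of $\ln\|m_v\|_2$ over nodes of height $j$. Then $a_0\le6d$. By Hölder's inequality and (1),
$$\|m_v\|_2\le Z_v^{-1}\prod_u\|Pm_u\|_{2i}\le e^{6iH}\prod_u16\|m_u\|_2^{2/q}.$$
Thus $a_j\le9iH+i^{-2}a_{j-1}$, and $a_\ell\le10iH+6di^{-2\ell}\le11iH$. $\square$

### 4.2 Finding a Splitter

**Proof of Lemma 3.4:** Suppose first that the spectral gap is less than $\varepsilon$. Take $\chi$ with mean 0, norm 1, and $\mathcal E(\chi)<\varepsilon$. Since the state is pruned, $|\chi|\le n^5$. Put $a=n^{-5}/2$ and $h=\sqrt{1+a\chi}$. Then $\operatorname{Ent}(h^2)\ge a^2/3$ and $\mathcal E(h)\le a^2\varepsilon/2$, so $h$ is a splitter.

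Now suppose that the gap is at least $\varepsilon$ but $\|P\|_{[Q]}>16$, where $P=P_s$. Call a density $m$ a *witness* if $\|Pm\|_{1+Q'}>2\|m\|_{1+1/Q'}$.

We first test all point masses. If none is a witness, then Hölder's inequality and (1) give $\max P\le2e^{20d/Q'}$. So the numbers $\lambda_i=\|P\|_{[i]}$, for $Q\le i\le2Q$, lie between $16$ and $2e^{20d/Q'}$. Since $2^Q>d$, some $i\in[Q,2Q)$ has $\lambda_{i+1}\le\lambda_i^2$.

Apply Lemma 4.1 with this $i$, with $\Pi=P$, $q=Q'$, and $H=2\ln\lambda_i\le d/i^6$. If its conclusions hold and no message is a witness, then
$$\lambda_i/2\le\langle m,Pm'\rangle\le2\|m\|_{1+1/Q'}\|m'\|_{1+1/Q'}\le2e^{44iH/Q'}\le2\sqrt{\lambda_i}.$$
This contradicts $\lambda_i>16$. So we find a witness by repeating the experiment polynomially often for every $i\in[Q,2Q)$ and every $\ell$ with $i^\ell\le d$.

Given a witness, apply (3) with $q(0)=1+1/Q'$, so that $q(s)=1+Q'$. Since $4(q-1)\le q^2$,
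$$\int_0^s\max\{0,\ \varepsilon\operatorname{Ent}(h_t^2)-\mathcal E(h_t)\}\,\mathrm dt\ge\ln2.$$
The integrand is at most $10d$. For uniform $t\in(0,s)$ it is therefore at least $1/(2s)$ with probability $\Omega(1/(ds))$, and then $h_t$ is a splitter. Every candidate can be checked, so repetition gives the stated probability. $\square$

### 4.3 List Decoding

Fix a mixing state and put $R=\int_s^{s+1}P_t\,\mathrm dt$. This is a strictly positive symmetric Markov kernel with $\|R\|_{[Q]}\le16$.

Let $(\Omega,\pi)$ be as in Section 4.1, with a map $a\mapsto u_a$ to the vertices that sends $\pi$ to $\nu$. Suppose that each vertex $z$ has a nonzero Euclidean space of dimension at most $n$, containing given vectors $\eta_a^z$ ($a\in\Omega$) of norm at most 1.

A *section* $\theta$ assigns to each $z$ a vector $\theta(z)$ of norm at most 1 in its space. Its *score* at $a$ is
$$\operatorname{sc}_\theta(a)=\mathbb E_{z\sim R(u_a)}\langle\eta_a^z,\theta(z)\rangle^2\in[0,1].$$

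**Lemma 4.2** *Let $\kappa=d^{-1/100}$. In polynomial time we can compute at most $e^{2k^2}$ sections such that the following holds with probability at least $1-e^{-2n}$. If a density $m_0\le W^6$ on $\Omega$ satisfies $\langle m_0,\operatorname{sc}_\theta\rangle\ge\kappa$ for some section $\theta$, then $\langle m_0,\operatorname{sc}_{\theta'}\rangle\ge\kappa^{12}$ for some computed section $\theta'$.*

**Proof:** Define $Mm(z)=\sum_a\pi(a)m(a)R(u_a,z)$. This is a conditional expectation followed by $R$. Hence $P=M^*M$ is a symmetric Markov kernel on $\Omega$ with $\|P\|_{[Q]}\le16$. By (1),
$$\|Mm\|_3\le17\quad\text{for every density $m$ with }\|m\|_2\le e^{k^3}.\tag{4}$$

Put $\lambda_0=\kappa^2/500$ and $\tau=\lambda_0^2/40000$. We maintain residual vectors $r_a^z$, initially equal to $\eta_a^z$. In round $j$ we look for a section $\theta_j$ of unit vectors for which the set
$$B_j=\{a:\ \mathbb E_{z\sim R(u_a)}\langle r_a^z,\theta_j(z)\rangle^2\ge\tau\}$$
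has $\pi(B_j)\ge e^{-k^2}$. We record $\theta_j$. For all $a\in B_j$ and all $z$, we then project $r_a^z$ onto the orthogonal complement of $\theta_j(z)$.

This lowers $\mathbb E_{z\sim R(u_a)}\|r_a^z\|^2$ by at least $\tau$ for $a\in B_j$. So each $a$ lies in at most $1/\tau$ of the sets $B_j$, and there are at most $e^{k^2}/\tau\le e^{2k^2}$ rounds.

*Carrying out a round.* Define
$$\Pi(a,b)=\mathbb E_{z\sim\nu}\,R(u_a,z)R(u_b,z)\langle r_a^z,r_b^z\rangle^2,\qquad \Theta_m(z)=\sum_a\pi(a)m(a)R(u_a,z)\,r_a^z\otimes r_a^z.$$
Then $\langle m,\Pi m'\rangle=\mathbb E_z\operatorname{tr}(\Theta_m\Theta_{m'})$. So $\Pi$ is positive semidefinite, and $0\le\Pi\le P$. For a density $m$ we have $\operatorname{tr}\Theta_m\le Mm$.

Suppose $\|\Pi\|_{[k]}\ge\lambda_0$. Apply Lemma 4.1 with $i=k$, $q=Q$, and $H=\ln d$. With probability at least $n^{-21}$, it gives densities $m,m'$ of 2-norm at most $d^{11k}$ such that
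$$\frac{\lambda_0}2\le\mathbb E\bigl[\|\Theta_m\|_{\rm op}\,Mm'\bigr]\le\Bigl(\mathbb E\|\Theta_m\|_{\rm op}\cdot\mathbb E\bigl[Mm\,(Mm')^2\bigr]\Bigr)^{1/2}.$$
By (4), $\mathbb E\|\Theta_m\|_{\rm op}\ge2\tau$.

Let $\theta_j(z)$ be a top unit eigenvector of $\Theta_m(z)$. Then $\langle m,\mathbf 1_{B_j}\rangle\ge\tau$, and so $\pi(B_j)\ge\tau^2d^{-22k}\ge e^{-k^2}$.

We stop after $n^{23}$ consecutive unsuccessful attempts. With the stated probability, the final residuals satisfy $\|\Pi\|_{[k]}<\lambda_0$.

*The list is complete.* Let $m_0$ be as in the statement, and let $\Theta^0$ be $\Theta_{m_0}$ formed with the original vectors. Then $\mathbb E\|\Theta^0\|_{\rm op}\ge\kappa$. Let $\theta(z)$ be a top unit eigenvector of $\Theta^0(z)$ if its eigenvalue is at least $\kappa/2$, and let $\theta(z)=0$ otherwise.

Write $\mathbb E_0$ for expectation over $a\sim m_0\pi$ and $z\sim R(u_a)$. Then $\mathbb E_0\langle\eta_a^z,\theta(z)\rangle^2\ge\kappa/2$. By (1), $\|m_0\|_{1+1/k}\le e$, so the final residuals satisfy
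$$\mathbb E_0\langle r_a^z,\theta(z)\rangle^2\le\langle m_0,\Pi m_0\rangle^{1/2}\le e\sqrt{\lambda_0}\le\kappa/8.$$
The triangle inequality gives $\mathbb E_0\langle\eta_a^z-r_a^z,\theta(z)\rangle^2\ge\kappa/8$.

Now $\eta_a^z-r_a^z=\sum_{j:\,a\in B_j}\beta_j\theta_j(z)$ with $\sum_j\beta_j^2\le1$, because projection $j$ lowers the squared norm by $\beta_j^2$. Put $\psi_j(z)=\langle\theta_j(z),\theta(z)\rangle^2$. By Cauchy–Schwarz,
$$\sum_j\langle M(m_0\mathbf 1_{B_j}),\psi_j\rangle\ge\kappa/8.$$

Let $p_j=\langle m_0,\mathbf 1_{B_j}\rangle$, so that $\sum_jp_j\le1/\tau$. The terms with $p_j<e^{-3k^2}$ contribute at most $e^{-k^2}\le\kappa/16$ in total. For every other term, (4) applies to $m_0\mathbf 1_{B_j}/p_j$ and bounds the term by $17p_j\sqrt{\mathbb E\psi_j}$. So some $j$ has $\mathbb E\psi_j\ge(\kappa\tau/272)^2$.

Finally, $\Theta^0\succeq(\kappa/2)\,\theta\otimes\theta$. Hence
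$$\langle m_0,\operatorname{sc}_{\theta_j}\rangle\ge(\kappa/2)\,\mathbb E\psi_j=\Omega(\kappa^{11})\ge\kappa^{12}.\qquad\square$$

## 5 Finding Edges to Lengthen

We now prove Lemma 3.5. Fix a mixing state. We will attach vectors to its edges so that every section has small total score, while some section has a substantial score on $E^*$.

### 5.1 The Construction

Nothing in this subsection uses $\mathbb S^*$.

**Arcs.** Call $e=uv\in E^+$ *regular* if $b_e\ge n^{-3}$ and $W^{-4}\le g(u)/g(v)\le W^4$. By the degree bound, the other edges have total $b$-weight at most $1/n+W^{-3}\le2W^{-3}$.

Each regular edge $e$ gives two *arcs*, one in each direction. An arc $a$ has tail $u_a$ and head $u'_a$, and we put $b_a=b_e$ and $x_a=x_e$. The degree bound also gives
$$\sum_{a:\,u_a=v}b_a\le W^5\nu(v).\tag{5}$$

Let $\Omega$ consist of the arcs, with $\pi(a)=b_a/(2W^5)$, and one dummy point at each vertex. The dummy points carry the remaining mass, so that $a\mapsto u_a$ sends $\pi$ to $\nu$. Then $\pi\ge n^{-12}$. Dummy points receive zero vectors.

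**Kernels.** We define symmetric Markov kernels $A_0,\dots,A_J$, starting from $A_0=P_{2s}$. Suppose $A_j$ is given. We omit the index $j$ from the following objects when it is clear.

Let $\langle\cdot,\cdot\rangle_z$ be the inner product under the law of $v\sim A_j(z)$. Let $q_u=(RA_j)(u,\cdot)$, which is strictly positive. For each arc $a$, put
$$\xi_a=\frac1{x_a}\Bigl(1-\sqrt{q_{u'_a}/q_{u_a}}\Bigr),\qquad N_a^j=\mathbb E_{z\sim R(u_a)}\|\xi_a\|_z^2=\frac{\|\sqrt{q_{u_a}}-\sqrt{q_{u'_a}}\|_2^2}{x_a^2}\le2W^2.$$
On the space with inner product $\langle\cdot,\cdot\rangle_z$, consider the operator
$$\Sigma_z=\sum_ab_ax_aR(u_a,z)\,\xi_a\otimes\xi_a.$$

Let $D=\lceil\sqrt d\rceil$. Take orthonormal eigenfunctions $\chi_1,\dots,\chi_D$ for its $D$ largest eigenvalues, or a full eigenbasis if the dimension is smaller. Define
$$\omega_z(v)=\bigl(\lfloor\sqrt D\,\chi_l(v)\rfloor\bigr)_{l}.$$
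Let $\mathsf C_z$ be conditional expectation given $\omega_z$, and put $\zeta_a^z=\xi_a-\mathsf C_z\xi_a$.

To define $A_{j+1}$, sample $z\sim\nu$ and $v\sim A_j(z)$. Then sample $v'\sim A_j(z)$ conditioned on $\omega_z(v')=\omega_z(v)$. Let $A_{j+1}$ be the density of $(v,v')$ with respect to $\nu\otimes\nu$. For every function $\varphi$,
$$\langle\varphi,A_{j+1}\varphi\rangle=\mathbb E_z\|\mathsf C_z\varphi\|_z^2.\tag{6}$$

**Lemma 5.1** *For $j<J$ we have $\sum_ab_ax_aN_a^j\le d\,k^{-7\cdot2^j}$. Moreover, every section $\theta$ satisfies*
$$\sum_ab_ax_a\,\mathbb E_{z\sim R(u_a)}\langle\zeta_a^z,\theta(z)\rangle_z^2\le2\sqrt d.$$

**Proof:** Let $I_j=\mathbb E_v\operatorname{Ent}(A_j(\cdot,v))$. The map $m\mapsto\mathcal E(\sqrt m)$ is convex, so (2) gives
$$\sum_ab_ax_aN_a^j\le2\,\mathbb E_v\,\mathcal E\bigl(\sqrt{RA_j(\cdot,v)}\bigr)\le2\int_s^{s+1}\mathbb E_v\,\mathcal E\bigl(\sqrt{P_tA_j(\cdot,v)}\bigr)\mathrm dt\le I_j.$$

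Let $\Delta_j$ be the relative entropy of $A_j$ with respect to $P_{2^{j+1}s}$, both viewed as laws of pairs. Then $\Delta_0=0$ and $I_j\le\Delta_j+\ln\max P_{2^{j+1}s}$.

Each coordinate of $\omega_z$ is an integer with mean absolute value at most $\sqrt D+1$. So $\omega_z$ has entropy $O(D\ln D)$.

Compare the triple $(z,v,v')$ above with a triple in which $v$ and $v'$ are independent samples from $P_{2^{j+1}s}(z)$. The relative entropy is $2\Delta_j$ plus the average entropy of $\omega_z$. Discarding $z$ gives $\Delta_{j+1}\le2\Delta_j+O(D\ln D)$. Hence $\Delta_j=O(2^j\sqrt d\ln d)$.

By (1), every density $m$ satisfies $\ln\|P_sm\|_2\le\ln16+(2/Q)\ln\|m\|_2$. Starting from a point mass, we get $\ln\|P_{ls}(u,\cdot)\|_2\le4+5d(2/Q)^l$ for all integers $l\ge1$. By Cauchy–Schwarz,
$$\ln\max P_{2^{j+1}s}\le8+10d(2/Q)^{2^j}.$$
Since $Q=k^8$ and $k^{7\cdot2^J}\le d^{1/1000}$, these bounds give $I_j\le d\,k^{-7\cdot2^j}$.

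For the second claim, note that $\|\chi_l-\mathsf C_z\chi_l\|_z^2\le1/D$ for each chosen eigenfunction. All the remaining eigenvalues are at most $\operatorname{tr}\Sigma_z/D$. Therefore
$$\|(I-\mathsf C_z)\Sigma_z(I-\mathsf C_z)\|_{\rm op}\le2\operatorname{tr}\Sigma_z/D.$$
The claim follows because $\mathbb E_z\operatorname{tr}\Sigma_z=\sum_ab_ax_aN_a^j\le d$. $\square$

**The output.** All output vectors are zero on edges that are not regular. For a regular edge $e$, put
$$y^0_e=W^{-3}\sum_{j<J}k^{2\cdot2^j}\sum_{a\text{ an arc of }e}N_a^j\le1.$$

Let $\kappa_0=d^{-1/500}$. For each $j<J$, put $\eta_a^z=(\kappa_0/4)\zeta_a^z$ if this vector has norm at most 1, and $\eta_a^z=0$ otherwise. Apply Lemma 4.2 to these vectors. For each computed section $\theta$, include in $\mathcal Y$ the vector
$$y_e=\tfrac12\sum_{a\text{ an arc of }e}\operatorname{sc}_\theta(a).$$
Include the zero vector as well. Then $|\mathcal Y|\le e^{3k^2}$. By Lemma 5.1,
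$$\sum_eb_ex_ey_e^0\le W^{-3}d/k^2,\qquad \sum_eb_ex_ey_e\le\sqrt d\quad\text{for all }y\in\mathcal Y.\tag{7}$$

### 5.2 Some Output Has Large Gain

Assume now that the state is typical and not pure. If $\operatorname{gain}(y^0)\ge W^{-3}$, then $y^0$ is cheap by (7), and we are done.

So assume otherwise. Let $\Omega^*$ be the set of arcs of regular edges in $E^*$, and let $b(\Omega^*)$ be their total weight. Then
$$b(\Omega^*)\le Y_1\le20,\qquad \sum_{a\in\Omega^*}b_aN_a^j\le k^{-2\cdot2^j}\quad(j<J).\tag{8}$$

**Lemma 5.2** *There is a $\pm1$-valued function $f$, constant on the clusters of $\mathbb S^*$, such that $\varphi=\mathcal LRf=(P_s-P_{s+1})f$ satisfies $|\varphi|\le2$ and $\langle\varphi,A_0\varphi\rangle\ge k^{-L}$.*

**Proof:** The variance of $F$ is $1-\sum_{S\in\mathbb S^*}\nu(S)^2\ge0.01$. The projection of $F$ onto the eigenvalues of $\mathcal L$ above $K$ has norm at most $\sqrt{Y_2}+\sqrt{Y_3/K}\le0.02$. Since the spectral gap is at least $\varepsilon$, the projection onto eigenvalues in $[\varepsilon,K]$ has squared norm at least $0.005$.

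Give the clusters independent uniform signs. In expectation, the resulting function has the same squared norm as $F$ on each eigenspace. So for some choice $f$ of signs,
$$\langle\varphi,P_{2s}\varphi\rangle\ge0.005\,(1-e^{-\varepsilon})^2e^{-4Ks}\ge k^{-L}.\qquad\square$$

The next lemma shows that, at some level $j$, the vectors $\zeta_a^z$ on $\Omega^*$ correlate with $\varphi$. Otherwise the numbers $\langle\varphi,A_j\varphi\rangle$ would eventually exceed their upper bound.

**Lemma 5.3** *For some $j<J$,*
$$\rho_j:=\sum_{a\in\Omega^*}b_a\,\mathbb E_{z\sim R(u_a)}|\langle\zeta_a^z,\varphi\rangle_z|>\kappa_0.$$

**Proof:** Put $\alpha_j=\langle\varphi,A_j\varphi\rangle\le4$. Since $\varphi=\mathcal LRf$,
$$\alpha_j=\mathcal E(f,RA_j\varphi)=\sum_{e\in E^*}\frac{b_e}{x_e}\,\nabla_ef\,\nabla_e(RA_j\varphi).$$
The edges that are not regular contribute at most $8W\cdot2W^{-3}\le1/d$.

Let $e=uv$ be regular, with arcs $a,a'$ whose tails are $u,v$. By the definition of $\xi$,
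$$\frac{\nabla_e(RA_j\varphi)}{x_e}=\mathbb E_{z\sim R(u)}\langle\xi_a,\varphi\rangle_z-\mathbb E_{z\sim R(v)}\langle\xi_{a'},\varphi\rangle_z.$$
Write $\langle\xi_a,\varphi\rangle_z=\langle\xi_a,\mathsf C_z\varphi\rangle_z+\langle\zeta_a^z,\varphi\rangle_z$. Cauchy–Schwarz and (8) give
$$\alpha_j\le2k^{-2^j}\langle\sigma,\psi\rangle^{1/2}+2\rho_j+1/d,$$
where $\sigma(z)=\sum_{a\in\Omega^*}b_aR(u_a,z)$ and $\psi(z)=\|\mathsf C_z\varphi\|_z^2$.

By (5) and (8), $\sigma=R\sigma_0$ for a function with $0\le\sigma_0\le W^5$ and $\|\sigma_0\|_1\le20$. Thus $\|\sigma_0\|_{1+1/Q}\le21$ and $\|\sigma\|_{1+Q}\le336$.

Also $0\le\psi\le4$, and $\mathbb E\psi=\alpha_{j+1}$ by (6). Since $(4d)^{1/Q}\le2$, we get $\|\psi\|_{1+1/Q}\le2(\alpha_{j+1}+1/d)$. Hölder's inequality yields
$$\alpha_j\le52\,k^{-2^j}\sqrt{\alpha_{j+1}+1/d}+2\rho_j+1/d.\tag{9}$$

Suppose that $\rho_j\le\kappa_0$ for all $j<J$. We prove by induction that
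$$\alpha_j\ge k^{-(L-j/2)2^j}\qquad(0\le j\le J).$$
The case $j=0$ is Lemma 5.2. If the bound holds for $j<J$, then $\alpha_j\ge d^{-1/1000}$, so the last two terms of (9) sum to at most $\alpha_j/2$. Hence
$$\alpha_{j+1}\ge\frac{k^{2\cdot2^j}\alpha_j^2}{104^2}-\frac1d\ge k^{2^j}\alpha_j^2\ge k^{-(L-(j+1)/2)2^{j+1}}.$$
At $j=J=2L+1$ this gives $\alpha_J\ge k^{2^{J-1}}>4$, a contradiction. $\square$

**Proof of Lemma 3.5:** Take $j$ from Lemma 5.3. By (8), the pairs $(a,z)$ with $\|\zeta_a^z\|_z>4/\kappa_0$ contribute at most $\kappa_0/2$ to $\rho_j$. So the section $\theta(z)=\varphi/2$ satisfies
$$\sum_{a\in\Omega^*}b_a\,\mathbb E_{z\sim R(u_a)}|\langle\eta_a^z,\theta(z)\rangle_z|\ge\kappa_0^2/16.$$
In particular $b(\Omega^*)\ge\kappa_0^2/16$, so the density $m_0=\mathbf 1_{\Omega^*}/\pi(\Omega^*)$ is at most $W^6$. By Cauchy–Schwarz and (8),
$$\langle m_0,\operatorname{sc}_\theta\rangle\ge(\kappa_0^2/320)^2\ge\kappa_0^5=\kappa.$$

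By Lemma 4.2, with the required probability some $y\in\mathcal Y$ has
$$\operatorname{gain}(y)\ge\tfrac12\,b(\Omega^*)\,\kappa^{12}\ge d^{-0.124}/32\ge d^{-1/7}.$$
Since $\sqrt d\le(d/k^2)\,d^{-1/7}$, this vector is cheap by (7). $\square$

## 6 Relation to Multicut

In minimum multicut we are given a graph with edge capacities and a set of terminal pairs. We seek a cheapest set of edges whose removal separates every pair.

**Corollary 6.1** *Theorem 1.1 and Corollary 1.2 hold for minimum multicut, with $w(E^+)$ replaced by the total capacity.*

**Proof:** Use the reduction of [12, Section 4.2.1]. It labels the edges of the graph $\langle+\rangle$ and joins each terminal pair by a $\langle-\rangle$ edge whose weight exceeds the total capacity. The two optima are equal, and any clustering can be converted to a multicut of no greater cost. The reduction adds no vertices and no positive weight. $\square$

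## 7 Conclusion

We have reduced the logarithmic factor for correlation clustering to $\varepsilon\ln n$ in polynomial time, at the price of an additive error of $\exp(-(\ln n)^\gamma)$ times the positive weight.

The main open problem is to remove that error. The obstacle in our proof is specific. The exponent $k$ must be at least about $\ln W$, so that the random walk spreads out the edges cut by the optimum. On the other hand, the loss $k^{L2^J}$ in Lemma 5.3 must remain below a small power of $\ln n$. An unconditional $o(\log n)$ ratio would require handling $W$ polynomial in $n$.

A second question is the dependence on $\varepsilon$. Our proof of Theorem 1.1 gives $\gamma=2^{-O(\varepsilon^{-2}\log^2(1/\varepsilon))}$. The exponential comes from doubling the time of the walk at each of the $J$ levels, and we do not know whether it is necessary.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

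[2] A. Anand, E. Lee, Y. Long, and T. Saranurak. Local important separators with applications to unbreakable decomposition and multicut. arXiv:2610.39030, 2026.

[3] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *Journal of the ACM*, 62(5), 2015.

[4] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[5] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.

[6] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[7] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43(5), 2015.

[8] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, 2010.

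[9] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *Journal of Computer and System Sciences*, 71(3), 2005.

[10] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. *Computational Complexity*, 15(2), 2006.

[11] J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. In *STOC*, 2025.

[12] E. D. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. *Theoretical Computer Science*, 361, 2006.

[13] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6(3), 1996.

[14] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1), 1998.

[15] T. Friedrich, D. Issac, N. Kumar, N. Mallek, and Z. Zeif. Approximate max-flow min-multicut theorem for graphs of bounded treewidth. arXiv:2211.06267, 2022.

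[16] A. Galanis, D. Štefankovič, and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *Journal of the ACM*, 62(6), 2015.

[17] D. García-Soriano and A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.

[18] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2), 1996.

[19] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97(4), 1975.

[20] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *FOCS*, 1988.

[21] D. Steurer and N. K. Vishnoi. Connections between unique games and multicut. ECCC Report TR09-125, 2009.
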